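# A Short Proof of the Proxy Skeletonization Error Estimate for the Three-Dimensional Laplace Single Layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the source skeletonization error estimate of Fikl and Klöckner for the three-dimensional Laplace single-layer operator. As in their analysis, the proxy points form a spherical design, the proxy interactions are expanded as the Green function, and the matrix being compressed may come from Quadrature by Expansion (QBX). The constants depend on the discretized geometry, but not on the proxy radius, the proxy count, or the tolerance. The proof follows a single quantity: the root mean square of the residual potential over a sphere. This quantity is controlled by the proxy samples and decreases with the radius. No operator from the proxy points to the far field is constructed, and targets may lie arbitrarily close to the proxy sphere.

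## 1 Introduction

Boundary integral equations lead to dense linear systems whose off-diagonal blocks have low numerical rank. Fast direct solvers [5, 7] compress these blocks with the Interpolative Decomposition (ID) [2]. To keep the compression cheap, the distant targets of a cluster are replaced by a few *proxy points* on a surrounding sphere. One must then show that a decomposition that is accurate at the proxy points is also accurate at the targets they replace.

In the plane, proxy methods have been analyzed through contour integrals [6, 11]. In three dimensions, Xing and Chow [10] treat proxy points that form a spherical design of degree $2p$. They recover the multipole coefficients of the residual from its samples, and their bound carries factors $p+1$ and $p+2$. The main theorem of Fikl and Klöckner [3, Section 4] has no such factors. It includes the near field and bounds the error of a block column by

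$$
\left(1+c_0\frac{4\pi r^2}{q}\right)\epsilon_{\rm id}
+c_1\,\frac{1}{4\pi r}\,\frac{\alpha^{-p}}{\alpha-1}. \tag{1}
$$

Here $q$ is the proxy count, $r$ is the proxy radius, $\alpha>1$ is the ratio of $r$ to the cluster radius, and $\epsilon_{\rm id}$ is the ID tolerance. The constants may depend on the geometry and size of the point sets, but not on $q$, $r$ or $\epsilon_{\rm id}$. The argument in [3] discretizes the Poisson integral, estimates its quadrature error through a product of spherical harmonic expansions, and bounds the norm of the resulting transfer matrix.

This note contributes the following.

- We prove (1) from two lemmas of a few lines each. The proof needs no Poisson kernel, transfer matrix, addition theorem, maximum principle, or recovery of coefficients.
- We obtain constants that are uniform over all $\alpha>1$ and all designs. The transfer matrix bounds in [3] do not provide this uniformity (Remark 1).
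- We allow QBX entries at all targets. The proxy rows use the Green function, as in the proof in [3]. Remark 3 also covers QBX proxy rows with exterior centers.

Two ingredients are borrowed. Viewing the residual as a potential sampled on a design is due to Xing and Chow [10], the closest earlier work. The comparison of discrete and continuous norms in Lemma 1 is the classical argument behind Sloan's error bound for hyperinterpolation [8]. Our simplification is to stay in the $L^2$ norm and to reach the targets by monotonicity in the radius.

Section 2 fixes the setting, Section 3 states and proves the estimates, and Section 4 summarizes. Appendix A, which the proofs do not use, gives explicit bounds on the geometric constant.

## 2 Preliminaries

Let $Y=\{y_1,\dots,y_n\}\subset\mathbb R^3$ be a cluster of $n\ge2$ distinct sources. We place the origin at its centroid and set $\rho=\max_i|y_i|$. Let $X$ be the finite set of targets belonging to the other clusters. In [3], these objects are called $Y_j$, $r_{{\rm src},j}$ and $X_j^{(\rm d)}$.

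### 2.1 Kernel Expansions

Let $G(x,y)=1/(4\pi|x-y|)$. We write $d\omega$ for the surface measure on $\mathbb S^2$, normalized to total mass one, and $\|\cdot\|_{\mathbb S}$ for the corresponding $L^2$ norm. For $\omega\in\mathbb S^2$ and $s>|y|$, the generating function of the Legendre polynomials gives

$$
G(s\omega,y)=\frac1{4\pi}\sum_{\ell\ge0}\frac{|y|^\ell}{s^{\ell+1}}P_\ell(\omega\cdot\hat y),
$$

where $\hat y=y/|y|$, or any unit vector if $y=0$. The function $P_\ell(\omega\cdot\hat y)$ is a spherical harmonic of degree $\ell$ and has modulus at most one. Spherical harmonics of different degrees are orthogonal. These facts can be found in [1, Chapter 2].

For charges $z\in\mathbb R^n$, define the potential $u_z(x)=\sum_i z_iG(x,y_i)$. For $s>\rho$, we then have

$$
u_z(s\omega)=\sum_{\ell\ge0}s^{-\ell-1}h_\ell(\omega),
\qquad
h_\ell(\omega)=\frac1{4\pi}\sum_i z_i|y_i|^\ell P_\ell(\omega\cdot\hat y_i). \tag{2}
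$$

Since $|h_\ell|\le\rho^\ell\|z\|_1/(4\pi)$, summing a geometric series gives

$$
\sum_{\ell>p}s^{-\ell-1}|h_\ell(\omega)|\le\delta_p(s)\|z\|_1,
\qquad
\delta_p(s):=\frac1{4\pi s}\,\frac{(s/\rho)^{-p}}{s/\rho-1}. \tag{3}
$$

### 2.2 Quadrature by Expansion

The block to be compressed is $K(X,Y)W$, where $W$ is the diagonal matrix of quadrature weights. Without regularization, $K=G$. In the QBX method [4], $K(x,y)$ is the Taylor polynomial of degree $p_{\rm qbx}$ of $G(\cdot,y)$ about a center $c_x$, evaluated at $x$. The closed ball about $c_x$ of radius $|x-c_x|$ is the *expansion ball*.

The weights, the centers and $p_{\rm qbx}$ are part of the discretized geometry. In particular, $K(X,Y)$ and $W$ do not depend on the proxy parameters.

### 2.3 Proxy Skeletonization

Let $\omega_1,\dots,\omega_q\in\mathbb S^2$ be a *spherical design of degree $2p$*. This means that $q^{-1}\sum_k f(\omega_k)=\int f\,d\omega$ for every polynomial $f$ of degree at most $2p$; see [9] for examples. For $\alpha>1$, set

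$$
r=\alpha\rho,\qquad P=\{r\omega_1,\dots,r\omega_q\},\qquad
X^{\rm near}=\{x\in X:|x|\le r\},\qquad X^{\rm far}=X\setminus X^{\rm near}.
$$

The ID selects skeleton points $Y^{(\rm s)}\subset Y$ and an interpolation matrix $R$ whose entries have modulus at most one. Let $E$ consist of the columns of the $n\times n$ identity indexed by $Y^{(\rm s)}$. The decomposition has tolerance $\epsilon_{\rm id}$ if

$$
\left\|\begin{bmatrix}G(P,Y)\\ K(X^{\rm near},Y)\end{bmatrix}W(I-ER)\right\|_2\le\epsilon_{\rm id}. \tag{4}
$$

The source skeletonization error is

$$
\mathcal E:=\|K(X,Y)W-K(X,Y^{(\rm s)})W(Y^{(\rm s)})R\|_2=\|K(X,Y)W(I-ER)\|_2 .
$$

## 3 Estimates of Skeletonization Error

**Theorem 1.** *There is a constant $\kappa$, depending only on $X$, $Y$ and $K(X,Y)$, with the following property. For every $\alpha>1$, every $q$-point design of degree $2p$, and every decomposition satisfying (4),*

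$$
\mathcal E\le\max\left(1,\frac{\kappa}{\sqrt q}\right)\epsilon_{\rm id}+2\kappa\beta\,\delta_p(r),
\qquad
\beta:=\sqrt n\,(1+\|R\|_2)\|W\|_2. \tag{5}
$$

*In particular, $\mathcal E$ is bounded by (1) with*

$$
c_0=\frac{\kappa^2}{16\pi\rho^2},\qquad c_1=2\kappa\sqrt n\,(1+n)\|W\|_2. \tag{6}
$$

The proof occupies Sections 3.1 and 3.2.

A bound for the whole matrix follows. Let $A$ have clusters $X_i=Y_i$ of at least two points each, off-diagonal blocks $K(X_i,Y_j)W(Y_j)$, and smallest weight $w_{\min}>0$. Its single-level approximation is $D+LSR$. Here $D$ is the block diagonal of $A$, $S$ is the skeleton submatrix of $A-D$, and $L$ and $R$ are block diagonal. The blocks $R_j$ come from (4). Following [3], $L_i^T$ is the interpolation matrix of an ID of

$$
\begin{bmatrix}w_i\,G(P_i,X_i)\\ W(Y_i^{\rm near})\,G(Y_i^{\rm near},X_i)\end{bmatrix},
\qquad w_i\ge w_{\min}.
$$

The choice of $w_i$ in [3] is the largest near-field weight.

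**Corollary 1.** *Suppose that all clusters use the same $\alpha$, design and tolerance. Suppose also that either $K=G$, or $\alpha\le\alpha_0$ for a fixed $\alpha_0$. If $r_{\max}$ is the largest proxy radius, then*

$$
\|A-(D+LSR)\|_2\le c\left(\epsilon_{\rm id}+\frac1{4\pi r_{\max}}\,\frac{\alpha^{-p}}{\alpha-1}\right),
$$

*where $c$ depends only on the discretized geometry and, in the second case, on $\alpha_0$.*

### 3.1 Matrix Bound from the Far-Field Estimate

In Section 3.2, we show that every $z\in\mathbb R^n$ satisfies

$$
\|K(X^{\rm far},Y)z\|_2\le\kappa\left(\frac{\|G(P,Y)z\|_2}{\sqrt q}+2\delta_p(r)\|z\|_1\right). \tag{7}
$$

To deduce the theorem, take a unit vector $\sigma$ and form the residual charges $z=W(I-ER)\sigma$. Then $\|z\|_1\le\beta$. Set $a=\|K(X^{\rm near},Y)z\|_2$ and $b=\|G(P,Y)z\|_2$, so that (4) gives $a^2+b^2\le\epsilon_{\rm id}^2$. By (7) and the triangle inequality in $\mathbb R^2$,

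$$
\|K(X,Y)z\|_2
\le\sqrt{a^2+\frac{\kappa^2}{q}b^2}+2\kappa\beta\,\delta_p(r)
\le\max\left(1,\frac\kappa{\sqrt q}\right)\epsilon_{\rm id}+2\kappa\beta\,\delta_p(r).
$$

Maximizing over $\sigma$ gives (5). The constants (6) follow from $\max(1,t)\le1+t^2/4$, $\rho<r$ and $\|R\|_2\le n$.

### 3.2 Far-Field Estimate from Spherical Means

For $s>\rho$, let $M_z(s)$ be the root mean square of $u_z$ over the sphere of radius $s$. By (2) and orthogonality,

$$
M_z(s)^2=\sum_{\ell\ge0}s^{-2\ell-2}\|h_\ell\|_{\mathbb S}^2. \tag{8}
$$

Hence $M_z(s)$ is nonincreasing in $s$. The first lemma bounds $M_z(r)$ by the proxy samples, and the second bounds the far field by $M_z(r)$.

**Lemma 1.** *For every $z\in\mathbb R^n$,*

$$
M_z(r)\le q^{-1/2}\|G(P,Y)z\|_2+2\delta_p(r)\|z\|_1 .
$$

*Proof.* Write $\|f\|_P^2=q^{-1}\sum_kf(\omega_k)^2$ and $e=\delta_p(r)\|z\|_1$. Let $u(\omega)=u_z(r\omega)$, and let $v$ be the sum of its terms with $\ell\le p$ in (2). By (3), $|u-v|\le e$ on $\mathbb S^2$. The design integrates $v^2$ exactly, so

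$$
M_z(r)=\|u\|_{\mathbb S}\le\|v\|_{\mathbb S}+e=\|v\|_P+e\le\|u\|_P+2e .
$$

Finally, $\|u\|_P=q^{-1/2}\|G(P,Y)z\|_2$. ∎

**Lemma 2.** *There is a constant $\kappa$, depending only on $X$, $Y$ and $K(X,Y)$, such that $\|K(X^{\rm far},Y)z\|_2\le\kappa M_z(r)$ for all $r>\rho$ and all $z\in\mathbb R^n$.*

*Proof.* For each $s>\rho$, the seminorm $z\mapsto M_z(s)$ is a norm. Indeed, if $M_z(s)=0$, then every $h_\ell$ vanishes by (8), so $u_z=0$ for $|x|>\rho$. Since $u_z$ is real analytic on the connected set $\mathbb R^3\setminus Y$, it vanishes on that set. Therefore $z_i=\lim_{x\to y_i}4\pi|x-y_i|\,u_z(x)=0$ for every $i$.

A linear functional on $\mathbb R^n$ is bounded in any norm. For $x\in X$ with $|x|>\rho$, we may therefore define the finite numbers

$$
\kappa_x:=\max_{z\ne0}\frac{|K(x,Y)z|}{M_z(|x|)},
\qquad
\kappa^2:=\sum_{x\in X,\ |x|>\rho}\kappa_x^2, \tag{9}
$$

which do not involve $r$. A far target has $|x|>r$, so

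$$
|K(x,Y)z|\le\kappa_xM_z(|x|)\le\kappa_xM_z(r).
$$

Squaring and summing over $X^{\rm far}$ proves the claim. ∎

The two lemmas together give (7), and Theorem 1 is proved.

**Remark 1 (the transfer matrix).** The argument in [3, Section 4.2] uses the matrix $T$ obtained by applying the design to the exterior Poisson integral. Two of the bounds stated there do not hold uniformly.

First, the quadrature error is bounded there by $\delta_p(r)$ at every far target. However, the Poisson kernel is unbounded as the target approaches a proxy point radially, and so is this error.

Second, $\|T\|_2$ is bounded there by a multiple of $1/q$. However, the sum of the row belonging to $x$ tends in modulus to $r/|x|$ as $p\to\infty$. By the Cauchy–Schwarz inequality, $\|T\|_2$ is then at least of order $q^{-1/2}$. In Section 3.1, the factor $1/q$ arises instead because the near and proxy rows share the single tolerance in (4).

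**Remark 2 (the exponent and the constant $c_1$).** The theorem in [3] prints the power of $\alpha$ as $\lceil t/2\rceil$, where $t$ is the degree of the design. The sign is a misprint, since the proof and the corollary there use $\alpha^{-p}$ with $t=2p$. For odd $t=2p+1$, the exponent $-\lceil t/2\rceil$ also follows from Theorem 1. If $X^{\rm far}$ is empty, then $\mathcal E\le\epsilon_{\rm id}$. Otherwise $\alpha<\max_{x\in X}|x|/\rho$, so one factor of $\alpha$ can be absorbed into $c_1$.

The coefficient $2\kappa\beta$ in (5) is the quantity $(1+\|R\|_2)\|W\|_2$ of [3] multiplied by a geometric factor. Some such factor is necessary. Take $Y=\{\pm\rho e_3\}$, $W=I$, $p=0$ and $P=\{re_1\}$, with $m$ far targets very close to $re_3$ and no others. Then $R=[1\ \ 1]$ satisfies (4) with $\epsilon_{\rm id}=0$. The error at each target is close to $2\alpha\,\delta_0(r)/(\alpha+1)>\delta_0(r)$, which forces $c_1\ge\sqrt m$.

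### 3.3 QBX Proxy Rows and the Global Bound

**Remark 3 (QBX at the proxy points).** The description of the solver in [3] also applies QBX to the proxy rows, without specifying their centers. Theorem 1 remains true, with a modified $\kappa$, for the exterior centers $(r+\eta)\omega_k$, where $0<\eta\le\eta_0$ and $\eta_0$ is fixed.

To see this, note that the proxy rows now sample $\tilde u=\sum_\ell\tau_\ell h_\ell$. Here $\tau_\ell$ is the Taylor polynomial of degree $p_{\rm qbx}$ of $s^{-\ell-1}$ about $r+\eta$, evaluated at $r$. All terms of the Taylor series are positive at $r$, so

$$
(r+\eta)^{-\ell-1}\le\tau_\ell\le r^{-\ell-1}.
$$

By the upper bound, the proof of Lemma 1 applies to $\tilde u$. By the lower bound, $\|\tilde u\|_{\mathbb S}\ge M_z(r+\eta)\ge M_z(|x|+\eta_0)$ for every far target $x$. It therefore suffices to replace $M_z(|x|)$ by $M_z(|x|+\eta_0)$ in (9).

For any other proxy rows whose entries lie within $\theta$ of those of $G(P,Y)$, the triangle inequality gives (7), and hence (5), with $2\delta_p(r)$ replaced by $2\delta_p(r)+\theta$.

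*Proof of Corollary 1.* Let $A_0=A-D$. Let $E$ and $F$ be the block diagonal selection matrices of the source and target skeletons. Then $S=F^TA_0E$, and

$$
A_0-LSR=(I-LF^T)A_0+LF^TA_0(I-ER).
$$

Theorem 1 bounds each block column of $A_0(I-ER)$, and $\|LF^T\|_2$ is at most the largest cluster size.

The transpose of the $i$-th block row of the first term is, apart from a zero block, $B_i(I-F_iL_i^T)$, where $B_i=W(Y')K(X_i,Y')^T$ and $Y'=\bigcup_{j\ne i}Y_j$. If $K=G$, we apply Theorem 1 with sources $X_i$, unit weights, the matrix $B_i/w_{\min}$ in place of $K(X,Y)$, and tolerance $\epsilon_{\rm id}/w_{\min}$. This is permitted because the proof of the theorem holds for any fixed matrix $K(X,Y)$.

If instead $\alpha\le\alpha_0$, let $\rho_i$ and $r_i$ be the cluster and proxy radii, and put $z=(I-F_iL_i^T)\sigma$ for a unit vector $\sigma$. Since $M_z(\alpha_0\rho_i)$ is a norm, monotonicity and Lemma 1 give

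$$
\|B_iz\|_2\le CM_z(\alpha_0\rho_i)\le CM_z(r_i)
\le C\left(\frac{\epsilon_{\rm id}}{w_{\min}\sqrt q}+\frac{2\|z\|_1}{4\pi r_i}\,\frac{\alpha^{-p}}{\alpha-1}\right).
$$

Here $C$ depends only on the geometry and $\alpha_0$, and $\|z\|_1$ is bounded in terms of the cluster size.

It remains to sum over the blocks, using $q\ge1$ and the fact that $r_{\max}/r_i$ does not depend on $\alpha$. ∎

## 4 Conclusions

The source skeletonization estimate of [3] follows from two properties of the spherical root mean square of the residual potential. A design controls it up to twice the multipole truncation error, and it is a norm on the charges that decreases with the radius. All the geometric information beyond the cluster size, radius and weights is collected in the single constant (9). As in [3], this constant depends on the point sets, and we make no claim of uniformity under mesh refinement. The bound of [10] remains complementary, since its constants grow with $p$ but do not depend on the arrangement of the points.

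## Appendix A. Size of the Geometric Constant

Theorem 1 needs only that $\kappa$ is finite. Here we give explicit bounds for well-separated targets and, when $K=G$, for all targets. For QBX targets whose expansion balls meet the proxy sphere, we claim nothing beyond (9).

We use the reproducing formula for a spherical harmonic $h$ of degree $\ell$ and its standard consequence [1, Chapter 2]:

$$
h(\xi)=(2\ell+1)\int P_\ell(\omega\cdot\xi)\,h(\omega)\,d\omega,
\qquad
|h(\xi)|\le\sqrt{2\ell+1}\,\|h\|_{\mathbb S}. \tag{10}
$$

By the Cauchy–Schwarz inequality, a sum $v$ of harmonics of degree at most $N$ then satisfies $|v|\le(N+1)\|v\|_{\mathbb S}$.

**Proposition 1.**

*(i) Suppose that $K=G$ and that the $m$ far targets lie in $\{|x|\ge r+g\}$, where $g>0$. Then (5) holds at this radius with $\kappa=\sqrt m\,r/g$. For QBX entries, it holds with $\kappa=(p_{\rm qbx}+1)\sqrt m\,r/g$, provided that the expansion balls of the far targets lie in the same region.*

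*(ii) Suppose that $K=G$. Fix a plane onto which the points of $Y$ have distinct orthogonal projections, and let $d$ be the smallest distance between these projections. For $s=|x|>\rho$ and $\gamma=s/\rho$,*

$$
\kappa_x\le3+\frac{\log H}{\log\gamma},
\qquad
H:=\frac{2n^2}{\gamma-1}\left(\frac{2s}d\right)^{n-1}.
$$

*In particular, $\kappa_x=O(n\log(2s/d))$ for fixed $\gamma$.*

*Proof.* (i) Let $|x|\ge r+g$ and $t=r/|x|$. By (2), (8), (10) and the Cauchy–Schwarz inequality,

$$
|u_z(x)|\le\Big(\sum_{\ell\ge0}(2\ell+1)t^{2\ell+2}\Big)^{1/2}M_z(r)
=\frac{t\sqrt{1+t^2}}{1-t^2}M_z(r)\le\frac{t}{1-t}M_z(r)\le\frac rg\,M_z(r).
$$

On the boundary of an expansion ball, the Taylor polynomial of the harmonic function $u_z$ is its orthogonal projection onto the harmonics of degree at most $p_{\rm qbx}$. It is therefore bounded by $p_{\rm qbx}+1$ times the maximum of $|u_z|$ on that boundary. Summing squares over the far targets gives the inequality of Lemma 2 with the stated constants.

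(ii) Let $e_1,e_2$ be an orthonormal basis of the plane, and set $\zeta(y)=y\cdot e_1+\mathrm i\,y\cdot e_2$. For a fixed index $k$, the Lagrange polynomial

$$
f(y)=\prod_{j\ne k}\frac{\zeta(y)-\zeta(y_j)}{\zeta(y_k)-\zeta(y_j)}
$$

has modulus at most $(2s/d)^{n-1}$ on $|y|=s$. Its homogeneous parts $f_0,\dots,f_{n-1}$ are multiples of powers of $\zeta$, so they are harmonic. By (2) and (10),

$$
z_k=\sum_jz_jf(y_j)=4\pi s\sum_{\ell<n}(2\ell+1)\int s^{-\ell-1}h_\ell(\omega)\,f_\ell(s\omega)\,d\omega .
$$

The Cauchy–Schwarz inequality and orthogonality give $|z_k|\le8\pi sn\,(2s/d)^{n-1}M_z(s)$. Summing over $k$, we obtain $\|z\|_1\le4\pi s(\gamma-1)HM_z(s)$.

Splitting (2) at any degree $N$ and applying (3) now yields

$$
|u_z(x)|\le\left(N+1+H\gamma^{-N}\right)M_z(s).
$$

Since $d\le2\rho$ and $n\ge2$, we have $H>1$. The choice $N=\lceil\log H/\log\gamma\rceil$ finishes the proof. ∎
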